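# Lower Bounds on Path Length and Jumps of Minimum Norm Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized methods for the split feasibility problem converge to its minimum norm solution $\hat x$. We determine how much any method with this property must oscillate. Our algorithms may be randomized, know the operator $A:H_1\to H_2$, $A\neq0$, and a bound $R\ge\|\hat x\|$, and see the two sets only through exact projections. Queries and computation are free. Suppose that $\dim H_1\ge4$, or that $\operatorname{rank}A=3$ and $\dim H_2\ge4$. Then every algorithm that always converges to $\hat x$ has, on some problem, a trajectory of almost surely infinite length. The optimal worst-case number of jumps larger than $\varepsilon$ is exactly $\lceil R^2/\varepsilon^2\rceil-1$, and the Tikhonov net meets this bound. For every other $A$, length at most $5\|\hat x\|$ is achievable. If $4\le d=\dim H_1<\infty$ and any solution of norm at most $(1+\eta)\|\hat x\|$ is accepted, where $0<\eta\le1/16$, the optimal worst-case expected length is $R\sqrt{d/\eta}$ up to a factor $O(\sqrt{\log d})$.

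## 1. Introduction

Let $H_1,H_2$ be separable real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$

We suppose that $\Gamma\ne\emptyset$ and write $\hat x=P_\Gamma0$ and $f(x)=\frac12\|Ax-P_QAx\|^2$.

Byrne's CQ algorithm [2], which is gradient projection for $f$ on $C$, converges weakly to some solution. To select $\hat x$, one uses the Tikhonov net

$$x_t=\operatorname*{argmin}_{x\in C}\Big\{f(x)+\frac t2\|x\|^2\Big\},\qquad t>0,\tag{1.2}$$

or its explicit counterpart, studied by Xu [3],

$$x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*(I-P_Q)Ax_n\big).\tag{1.3}$$

Yao, Jigang, and Liou [4] proved strong convergence to $\hat x$ for both schemes. For (1.3), they take $\gamma_n<2/(\|A\|^2+2\alpha_n)$ and assume $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\gamma_n>0$, and $\gamma_{n+1}-\gamma_n\to0$. Their proof also uses $\limsup\gamma_n<2/\|A\|^2$.

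How far can this conclusion be strengthened? Schemes of this kind have no computable rate of convergence in general [5], although they have rates of metastability [6–8]. A natural further goal is a trajectory of finite length. In finite dimension, the CQ algorithm with steps below $1/\|A\|^2$ achieves it, because its iterates are self-contracted [9]. See [10] for upper and lower bounds on the length of gradient descent. On the other hand, Torralba [11] and Bolte and Pauwels [12] constructed convex functions on the plane whose Tikhonov paths have infinite length.

These examples concern one method. They leave open whether other parameters in (1.3), or an entirely different algorithm, would do better. We answer this for all algorithms that access the sets through projections, know a bound $R\ge\|\hat x\|$, and always converge to $\hat x$. The answer depends only on the condition

$$\dim H_1\ge4,\qquad\text{or}\qquad \operatorname{rank}A=3\ \text{ and }\ \dim H_2\ge4.\tag{H}$$

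(i) Under (H), every such algorithm can be forced to make successive jumps larger than $\ell_1\ge\ell_2\ge\cdots>0$ whenever $\sum\ell_j^2<R^2$ (Theorem 3.2). The squared jumps of (1.2) sum to at most $R^2$. In this sense the implicit method of [4] is optimal, including the constant.

(ii) If (H) fails, an adaptive sampling of (1.2) has length at most $5\|\hat x\|$ (Theorem 3.6). So the planar examples of [11, 12] do not reflect an obstruction for all algorithms.

(iii) In finite dimension $d\ge4$, reaching a solution whose norm is within a factor $1+\eta\le17/16$ of the minimum costs length $R\sqrt{d/\eta}$, up to a factor $O(\sqrt{\log d})$ (Theorem 3.8).

We use the resisting oracle idea of Nemirovski and Yudin [13]. Part (iii) also uses the cube argument of Friedman and Linial [14] and an algorithm of Bubeck et al. [15] for chasing nested convex bodies. In chasing, the sets change and the player must respond at once. Here the problem is fixed, and the algorithm may query anywhere and wait as long as it likes. The main work is to decide when a nested family can nevertheless be hidden in a single problem.

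## 2. Preliminaries

For a nonempty closed convex set $D$, the projection $P_D$ is nonexpansive and satisfies $\langle u-P_Du,z-P_Du\rangle\le0$ for $z\in D$. In particular, if $p=P_D0$, then

$$\langle p,z-p\rangle\ge0,\qquad \|z-p\|^2\le\|z\|^2-\|p\|^2\qquad(z\in D).\tag{2.1}$$

We write $d_D$ for the distance to $D$, $\operatorname{ri}D$ for its relative interior, and $B_r$ for the closed ball of radius $r$ about $0$.

Fix $A$ and $R>0$. Let $\mathcal F$ be the class of consistent problems $(C,Q)$ with $\|\hat x\|\le R$. At step $n\ge1$, a *deterministic algorithm* chooses a point of $H_1$ and a point of $H_2$, receives their projections onto $C$ and $Q$, and outputs $y_n\in H_1$. Queries and outputs are arbitrary functions of $A$, $R$, and the answers received so far. We put $y_0=0$. A method that needs several steps per iterate repeats its output in the meantime.

An *algorithm* is a family of deterministic algorithms indexed by a random seed, with queries and outputs measurable in the seed for each fixed problem. It is *convergent* if $y_n\to\hat x$ in probability for every problem in $\mathcal F$.

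For $p\ge1$, define

$$V_p=\sup_{n_0<n_1<\cdots<n_N}\ \sum_{j=1}^N\|y_{n_j}-y_{n_{j-1}}\|^p.\tag{2.2}$$

Thus $V_1$ is the length of the output sequence. Let $N_\varepsilon$ be the supremum of those $N$ for which there are $n_0<\dots<n_N$ with all $\|y_{n_j}-y_{n_{j-1}}\|>\varepsilon$.

One step reveals the number

$$\rho=\max\{\|P_C0\|,\ \|P_Q0\|/\|A\|\}\le\|\hat x\|,\tag{2.3}$$

which vanishes only if $\hat x=0$.

The first three lemmas are known.

**Lemma 2.1** (see [3, 4, 16]). *The net (1.2) has the following properties.*

(a) *If $z\in C$ and $f(z)\le f(x_t)$, then $\langle x_t,z-x_t\rangle\ge0$.*

(b) *If $0<s\le t$, then $f(x_s)\le f(x_t)\le t\|\hat x\|^2/2$ and $\|x_t\|\le\|\hat x\|$.*

(c) *$x_t\to\hat x$ as $t\to0+$.*

(d) *Finitely many queries determine $x_t$ to any prescribed accuracy.*

*Proof.* The point $x_t$ has least norm in the convex set $\{z\in C:f(z)\le f(x_t)\}$, which gives (a). Dividing the minimality inequalities for $x_s$ and $x_t$ by $s$ and $t$ and adding gives $(1/s-1/t)(f(x_s)-f(x_t))\le0$. Comparison with $\hat x$ gives the rest of (b). Part (c) is [4, Theorem 3.3]. For (d), take $\gamma=1/(\|A\|^2+t)$. Then $x_t$ is the fixed point of $P_C(I-\gamma(\nabla f+tI))$, a contraction with the known constant $1-\gamma t$ [4, (3.3)]. □

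By (a) and (b),

$$\|x_s-x_t\|^2\le\|x_s\|^2-\|x_t\|^2\qquad(0<s\le t).\tag{2.4}$$

Hence $V_2\le\|\hat x\|^2$ for every sequence $0,x_{t_1},x_{t_2},\dots$ with decreasing $t_j$. The same bound is attained without solving (1.2) exactly, by outer approximation in the manner of Haugazeau.

**Lemma 2.2** (see [17]). *Some convergent deterministic algorithm satisfies $V_2\le\|\hat x\|^2$ on every problem.*

*Proof.* Put $S_0=H_1$ and $y_n=P_{S_n}0$, where $S_{n+1}$ consists of the $x\in S_n$ with

$$\langle y_n-P_Cy_n,x-P_Cy_n\rangle\le0,\qquad\langle Ay_n-P_QAy_n,Ax-P_QAy_n\rangle\le0.$$

Since $\Gamma\subset S_n$, we have $\|y_n\|\le\|\hat x\|$. By (2.1), $\|y_m-y_n\|^2\le\|y_m\|^2-\|y_n\|^2$ for $m\ge n$. So $V_2\le\|\hat x\|^2$ and $\{y_n\}$ is Cauchy. Taking $x=y_{n+1}$ above gives $d_C(y_n)\le\|y_{n+1}-y_n\|$ and $d_Q(Ay_n)\le\|A\|\|y_{n+1}-y_n\|$. The limit therefore lies in $\Gamma$, and it equals $\hat x$. □

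**Lemma 2.3** (see [15]). *For $d\ge2$ there are $\kappa_d=O(\sqrt{d\log d})$ and a deterministic online rule with the following property. Given $u_0\in\mathbb R^d$ and convex bodies $K_1\supset K_2\supset\cdots$, revealed one at a time, it chooses $u_n\in K_n$ so that $\sum_{n=1}^N\|u_n-u_{n-1}\|\le\kappa_d\,d_{K_N}(u_0)$ for every $N$.*

The next construction is a spiral of Theodorus folded back at each step.

**Lemma 2.4.** *Let $\ell_1\ge\ell_2\ge\cdots>0$ be a finite or infinite sequence. There are $p_0=0,p_1,\ldots\in\mathbb R^2$ such that*

$$\|p_j-p_{j-1}\|=\ell_j,\qquad\|p_j\|^2=\sum_{i\le j}\ell_i^2,\qquad\langle p_j,p_k-p_j\rangle\ge0\quad(j<k).$$

*Proof.* For $j\ge1$, put $r_j=(\sum_{i\le j}\ell_i^2)^{1/2}$ and $\theta_j=\arctan(\ell_{j+1}/r_j)$. Let $p_j$ have modulus $r_j$ and argument $\sum_{1\le i<j}(-1)^i\theta_i$. The $\theta_j$ decrease, so for $k>j$ the angle between $p_j$ and $p_k$ is at most $\theta_j<\pi/2$. Thus $\langle p_j,p_k\rangle\ge r_jr_{j+1}\cos\theta_j=r_j^2$. Equality holds for $k=j+1$, which gives $\|p_{j+1}-p_j\|=\ell_{j+1}$. □

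In three dimensions, a flat piece of a convex set cannot be hidden from exact projections.

**Lemma 2.5.** *Let $Z$ be dense in $\mathbb R^3$. Let the closed convex set $D\subset\mathbb R^3$ contain a disc centered at $x$ in a plane $\Pi$. Then there are a finite set $Z_0\subset Z$, a neighborhood $U$ of $x$, and a set $M$, equal to $\mathbb R^3$, to $\Pi$, or to a closed half-space bounded by $\Pi$, such that*

$$M\cap U\subset D'\subset M$$

*for every closed convex $D'$ with $P_{D'}=P_D$ on $Z_0$. In particular, $x\in D'$.*

*Proof.* If $x\in\operatorname{int}D$, take $M=\mathbb R^3$ and four points of $Z\cap D$ whose convex hull is a neighborhood of $x$.

Otherwise, a supporting plane at $x$ contains the disc, so it is $\Pi$. Choose three points of $Z$ in an open half-space bounded by $\Pi$ that misses $D$, so that their projections onto $\Pi$ lie in the disc and span a triangle with $x$ in its relative interior. These are also their projections onto $D$. Hence $D'$ contains the triangle and misses that open half-space.

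If $D\subset\Pi$, repeat this on the other side and take $M=\Pi$. If not, $D$ has nonempty interior, and we add a point of $Z\cap\operatorname{int}D$. Then $D'$ contains a tetrahedron based on the triangle, and we take for $M$ the half-space containing $D$. □

## 3. Main Results

We begin with the family of problems used in the lower bounds. Assume (H). We choose a finite-dimensional subspace $E\subset H_1$, an injective linear map $J$ from $E$ into $H_1$ or $H_2$, and a unit vector $e\perp J(E)$. To a convex function $h:E\to[0,\infty)$ we attach the closed convex set

$$D_h=\{Jx+ze:\ x\in E,\ z\ge h(x)\}\tag{3.1}$$

and a problem $(C,Q)$, as follows.

- If $\dim H_1\ge4$, choose $q\in H_2$ such that $e=A^*q$ is a unit vector. Let $E$ be any finite-dimensional subspace of $e^\perp$ with $\dim E\ge3$, let $J$ be the inclusion, and take $(C,Q)=(D_h,q^\perp)$.
- Otherwise, let $E=H_1$ and $J=A$, choose a unit vector $e\perp A(H_1)$, and take $(C,Q)=(H_1,D_h)$.

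In both cases $\Gamma=\{x\in E:h(x)=0\}$, and only one of the two sets depends on $h$. We write $y_n^h$ for the outputs on this problem, and split $E=\mathbb R\times X$ orthogonally.

A *state* is a tuple $\sigma=(g,T,K,\mu)$. Here $T$ is a compact interval of positive length, $K\subset X$ is nonempty, compact and convex, $T\times K\subset B_R$, and $0<\mu\le1$. The function $g:E\to[0,\infty)$ is convex and satisfies

$$\{g=0\}=T\times K,\qquad g\le d_{T\times K}^2.\tag{3.2}$$

Put $\varphi(x)=(\|x\|+R)^2$. The class $[\sigma]$ consists of the convex functions $h$ that have a zero and satisfy

$$g\le h\le\max\{g,\mu\varphi\}.\tag{3.3}$$

It contains $g$, and all its members give problems in $\mathcal F$.

A *refinement* of $\sigma$ is a state $\sigma'=(g',T',K',\mu')$ with $T'\subset T$, $K'\subset K$, $\mu'\le\mu$, and

$$g'=\max\{g,\ \mu\,d_{T'\times K'}^2\}.\tag{3.4}$$

This $g'$ automatically satisfies (3.2) for $T'\times K'$, and it does not depend on $\mu'$. Since $d_{T'\times K'}^2\le\varphi$, we have $[\sigma']\subset[\sigma]$.

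Along any sequence of successive refinements, the supremum of the functions $g$ vanishes exactly on the intersection of the sets $T\times K$, which is nonempty by compactness. It inherits (3.3) for each state, so it belongs to every class in the sequence. We call it the *limit function*.

**Lemma 3.1.** *Fix an algorithm, a state $\sigma$ with set $K$, and $\delta>0$. There are states $\sigma_1,\sigma_2,\dots$, each obtained from $\sigma$ by finitely many refinements that leave $K$ unchanged, and a function $h^*\in\bigcap_n[\sigma_n]$ with zero set of the form $T^*\times K$, such that*

$$\Pr\big(y_n^h\ne y_n^{h^*}\big)\le\delta\qquad\text{for all }n\ge1\text{ and }h\in[\sigma_n].\tag{3.5}$$

*Proof.* For a query $u$, define $\xi(u)\in E$ by $J\xi(u)=P_{J(E)}u$. For any state $(g,T,K,\mu)$, we claim that

$$P_{D_g}u=Jx+ze,\quad \xi(u)\notin T\times K\quad\Longrightarrow\quad z>0.\tag{3.6}$$

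Suppose that $z=0$. Then $x\in T\times K$. By (3.2), $J(x+sv)+s^2\|v\|^2e\in D_g$ for all $v\in E$ and $s\in\mathbb R$. Therefore

$$\langle u-Jx,\ sJv+s^2\|v\|^2e\rangle\le0.$$

Letting $s\to0$ from both sides gives $u-Jx\perp J(E)$. So $\xi(u)=x\in T\times K$, which proves (3.6).

Say that a state *fixes $k$ steps* on an event if, for each seed in the event, the answers in the first $k$ steps are the same for all functions in its class. Every state fixes zero steps on the whole probability space.

Suppose that $(g,T,K,\mu)$ fixes $k$ steps on $\Omega$, and let $\theta>0$. Let $u$ be the query made to $D_g$ at step $k+1$ of the run for $g$. On $\Omega$, this query is the same for all functions in the class. Among sufficiently many disjoint closed subintervals of $T$, there is one, $T'$, that contains the first coordinate of $\xi(u)$ with probability at most $\theta$.

Define $g'$ by (3.4) with $K'=K$, and write $P_{D_{g'}}u=Jx+ze$. By (3.6), $\Pr(z>0)\ge1-\theta$. Hence there is $\mu'\in(0,\mu]$ with

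$$\Pr\big(z\ge\mu'\varphi(x)\big)\ge1-2\theta.$$

On this event, every $h$ in the class of $(g',T',K,\mu')$ satisfies $h(x)\le z$. Thus $Jx+ze\in D_h\subset D_{g'}$, and so $P_{D_h}u=Jx+ze$. The refinement therefore fixes $k+1$ steps on an event of probability at least $\Pr(\Omega)-2\theta$.

Put $\sigma_0=\sigma$. To obtain $\sigma_n$ from $\sigma_{n-1}$, start again with $k=0$ and apply this step $n$ times with $\theta=\delta/(2n)$. Then $\sigma_n$ fixes $n$ steps on an event of probability at least $1-\delta$. Take for $h^*$ the limit function. □

**Theorem 3.2.** *Assume (H). Let $\ell_1\ge\ell_2\ge\cdots>0$ be a finite or infinite sequence with $\sum_j\ell_j^2<R^2$, and let $\delta>0$. For every convergent algorithm there are a problem in $\mathcal F$ and nonrandom times $0=n_0<n_1<\cdots$ such that*

$$\sum_j\Pr\big(\|y_{n_j}-y_{n_{j-1}}\|\le\ell_j\big)\le\delta.\tag{3.7}$$

*Proof.* Take $\dim X=2$, and let $\pi$ be the orthogonal projection of $H_1$ onto $X$. Choose $\lambda>1$ with $r^2:=\lambda^2\sum\ell_j^2<R^2$. Apply Lemma 2.4 to the numbers $\lambda\ell_j$, and put

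$$K_j=\overline{\operatorname{conv}}\{p_k:k\ge j\}.$$

These sets decrease, lie in $B_r$, and satisfy $P_{K_j}0=p_j$. Put $\delta_j=2^{-j-2}\delta$. Choose $\tau_j>0$ with $\tau_{j-1}+\tau_j\le(\lambda-1)\ell_j$, where $\tau_0=0$.

Start from the state $(d_{T\times K_1}^2,T,K_1,1)$ with $T=[0,\sqrt{R^2-r^2}]$. At stage $j$, refine the current state so that its set $K$ is $K_j$, and apply Lemma 3.1 with $\delta_j$. The problem given by $h^*$ has solution set $T^*\times K_j$, so its minimum norm solution satisfies $\pi\hat x=p_j$. Since the algorithm is convergent, there is $n_j>n_{j-1}$ with

$$\Pr\big(\|\pi y_{n_j}^{h^*}-p_j\|\ge\tau_j\big)\le\delta_j.$$

Make $\sigma_{n_j}$ the current state. By (3.5), every $h$ in its class satisfies

$$\Pr\big(\|\pi y_{n_j}^h-p_j\|\ge\tau_j\big)\le2\delta_j.\tag{3.8}$$

The limit function $h$ of all the stages satisfies (3.8) for every $j$, and $\pi y_0=p_0$. Outside the exceptional events for $j-1$ and $j$,

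$$\|y_{n_j}^h-y_{n_{j-1}}^h\|>\lambda\ell_j-\tau_{j-1}-\tau_j\ge\ell_j.$$

The sum in (3.7) is therefore at most $4\sum_{j\ge1}\delta_j\le\delta$. □

**Corollary 3.3.** *Assume (H).*

(a) *For every convergent algorithm there is a problem in $\mathcal F$ on which, almost surely, $V_p=\infty$ for all $1\le p<2$.*

(b) *Let $\varepsilon,\delta>0$ and $N=\lceil R^2/\varepsilon^2\rceil-1$. Every convergent algorithm has $\Pr(N_\varepsilon\ge N)\ge1-\delta$ on some problem in $\mathcal F$. The net (1.2), sampled along any decreasing parameters, and the algorithm of Lemma 2.2 have $N_\varepsilon\le N$ on every problem in $\mathcal F$.*

*Proof.* For (a), take $\ell_j=c/(\sqrt j\log(j+1))$ with $c>0$ small. By (3.7) and the Borel–Cantelli lemma, almost surely all but finitely many of the jumps exceed $\ell_j$. Moreover, $\sum\ell_j^p=\infty$ for $p<2$.

For (b), note that $N$ is the largest integer with $N\varepsilon^2<R^2$. The lower bound follows by taking $\ell_1=\dots=\ell_N=\varepsilon$. The upper bound follows from $V_2\le R^2$. □

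*Remark 3.4.* Let $A$ be the inclusion of $\mathbb R^3$ in $\mathbb R^4$. Take any rule for $\alpha_n$ and $\gamma_n$, possibly random or adapted to the answers, that makes (1.3) convergent. Then $\sum\|x_{n+1}-x_n\|=\infty$ almost surely for some $Q$, with $C=\mathbb R^3$. Inertia, averaging, line searches, and restarts cannot prevent this. On the same problem, the CQ algorithm with small steps has finite length [9].

We now show that (H) is necessary. Suppose that it fails. If $\dim H_1<3$, add coordinates on which $A$ vanishes and replace $C$ by $C\times\{0\}$. We may thus assume that $H_1=\mathbb R^3$, with orthonormal coordinates chosen so that

$$A\text{ is bijective}\qquad\text{or}\qquad Ae_3=0.\tag{3.9}$$

Fix a dense sequence $\{z_i\}$ in $\mathbb R^3$. Given $(C,Q)\in\mathcal F$, let $\mathcal F_n$ be the set of problems in $\mathcal F$ with the same answers $P_Cz_i$ and $P_QAz_i$ for $i\le n$. Define the continuous function

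$$\Delta(a,b,c)=\max_{1\le i\le3}\operatorname{dist}\big(b^{(i)},\operatorname{conv}\{0,a^{(i)},c^{(i)}\}\big),$$

where superscripts denote coordinates. Let

$$\omega_n=\sup\Delta(x_t',x_s',x_r'),\tag{3.10}$$

where the supremum runs over $0<r\le s\le t\le1/n$ and the Tikhonov nets $x'$ of all problems in $\mathcal F_n$. The number $\omega_n$ depends only on the first $n$ pairs of answers.

**Lemma 3.5.** *Under (3.9), $\omega_n\to0$ for every problem in $\mathcal F$.*

*Proof.* Suppose not. Along a subsequence there are problems $(C_n,Q_n)\in\mathcal F_n$ and triples $(a_n,b_n,c_n)$ as in (3.10) that converge to some $(a,b,c)$ with $\Delta(a,b,c)>0$. Here we use that all these points lie in $B_R$. Let $f_n$ be the objective of $(C_n,Q_n)$.

By density and nonexpansiveness, $P_{C_n}\to P_C$ and $P_{Q_n}A\to P_QA$ uniformly on bounded sets. By Lemma 2.1(b), $f_n\le R^2/(2n)$ at $a_n,b_n,c_n$. Hence $a,b,c\in\Gamma$.

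Lemma 2.1 also gives $\langle a,b-a\rangle\ge0$ and $\langle b,c-b\rangle\ge0$. Since $\Delta(a,b,c)>0$, we have $a\neq b$, and therefore

$$\langle b,a-b\rangle<0,\qquad\langle b,c-b\rangle\ge0.\tag{3.11}$$

Finally, Lemma 2.1(a) yields

$$\langle b,x-b\rangle\ge0\quad\text{whenever }x=\lim w_n,\quad w_n\in C_n,\quad f_n(w_n)\le f_n(b_n).\tag{3.12}$$

We reach a contradiction in each of three cases.

*Case 1: $\dim\Gamma\le1$.* Then $c-b=\lambda(b-a)$ for some $\lambda$, and $\lambda\ge0$ by (3.11). So $b\in[a,c]$ and $\Delta(a,b,c)=0$.

*Case 2: $\dim\Gamma\ge2$, and either $A$ is bijective or the projection of $\Gamma$ onto $e_3^\perp$ is two-dimensional.* Let $x\in\operatorname{ri}\Gamma$. Lemma 2.5 gives $x\in C_n$ for large $n$.

If $A$ is bijective, the same lemma applied to $Q$ and the dense set $\{Az_i\}$ gives $Ax\in Q_n$ for large $n$. Otherwise, $A^{-1}Q$ contains $\Gamma+\mathbb Re_3$, which is a neighborhood of $x$. Then $x$ is a convex combination of finitely many $z_i$ with $Az_i\in Q$, and again $Ax\in Q_n$ for large $n$.

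So (3.12) applies with $w_n=x$. Letting $x\to a$ contradicts (3.11).

*Case 3: $Ae_3=0$, and the affine hull of $\Gamma$ is a plane $\Pi$ parallel to $e_3$.* Let $v$ be a nonconstant affine function on $\Pi$ that is constant in the direction $e_3$. If $v(b)=v(c)$, then $b$ and $c$ share their first two coordinates, and (3.11) places $b^{(3)}$ between $0$ and $c^{(3)}$. This gives $\Delta(a,b,c)=0$. So we may assume $v(b)<v(c)$. We claim that

$$\langle b,x-b\rangle\ge0\qquad\text{for }x\in\Gamma\text{ with }v(b)\le v(x)\le v(c).\tag{3.13}$$

The open strip $v(b)<v<v(c)$ meets $\operatorname{ri}\Gamma$. By convexity and continuity, it suffices to treat $x\in\operatorname{ri}\Gamma$ in this open strip. Write $x=(1-\theta)b+\theta c+\tau e_3$ with $0<\theta<1$, and put

$$w_n=(1-\theta)b_n+\theta c_n+\tau e_3.$$

Apply Lemma 2.5 to $C$, $x$, and $\Pi$. For large $n$ we have $b_n,c_n\in C_n\subset M$. The set $M$ is convex and invariant under translation along $e_3$, so $w_n\in M\cap U\subset C_n$ for large $n$. Also $f_n(w_n)\le f_n(b_n)$, by convexity, Lemma 2.1(b), and $Ae_3=0$. Thus (3.12) proves (3.13).

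If $v(a)\ge v(b)$, then (3.13) applies to $b+\tau(a-b)$ for small $\tau>0$, contrary to (3.11). Hence $v(a)<v(b)<v(c)$, and some $m\in[a,c]$ has the same first two coordinates as $b$. By (3.13), $b^{(3)}(m^{(3)}-b^{(3)})\ge0$, so $b^{(3)}$ lies between $0$ and $m^{(3)}$. Again $\Delta(a,b,c)=0$. □

**Theorem 3.6.** *If (H) fails, there is a convergent deterministic algorithm with $V_1\le5\|\hat x\|$ on every problem in $\mathcal F$.*

*Proof.* Compute $\rho$ from (2.3). If $\rho=0$, always output $0$. Otherwise put $\delta_k=2^{-k}\rho/100$ and $n_0=0$.

At stage $k\ge1$, continue to query $z_i$ and $Az_i$ until reaching an index $n_k>n_{k-1}$ with $\omega_{n_k}\le\delta_k$. This happens by Lemma 3.5. Then use Lemma 2.1(d) to output a point within $\delta_k$ of $v_k:=x_{1/n_k}$. The outputs converge to $\hat x$ by Lemma 2.1(c).

The true problem belongs to every $\mathcal F_n$, so

$$\Delta(v_k,v_{k+1},v_j)\le\delta_k\qquad(j>k).\tag{3.14}$$

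Fix a coordinate $i$ and a sign. Put $u_k=\max\{\pm v_k^{(i)},0\}$, $u_\infty=\lim u_k$, and $m_k=\inf_{j\ge k}u_j$. By (3.14), $u_{k+1}\le\max\{u_k,m_{k+1}\}+\delta_k$. Since $m_k\le u_k$ and $m_k\le m_{k+1}$,

$$(u_{k+1}-u_k)^+\le m_{k+1}-m_k+\delta_k.$$

Summing and using $|s|=2s^+-s$, we get

$$\sum_k|u_{k+1}-u_k|\le u_\infty+u_1+\rho/50.$$

Adding over the three coordinates and both signs gives

$$\sum_k\|v_{k+1}-v_k\|\le\sqrt3\,(\|\hat x\|+\|v_1\|)+0.12\rho.$$

The initial move adds $\|v_1\|\le\|\hat x\|$, and the approximation errors add at most $0.02\rho$. Hence $V_1\le(1+2\sqrt3+0.14)\|\hat x\|\le5\|\hat x\|$. □

*Remark 3.7.* For the intersection of two convex sets in $\mathbb R^d$, where $A=I$, finite length can be guaranteed exactly when $d\le3$. The algorithm of Theorem 3.6 serves to show that (H) is sharp in the oracle model. It relies on exact answers, and we make no claim about its efficiency.

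Our last result allows the norm to be slightly larger than the minimum. Put

$$\Gamma_\eta=\{x\in\Gamma:\|x\|\le(1+\eta)\|\hat x\|\}.$$

**Theorem 3.8.** *Let $4\le d=\dim H_1<\infty$ and $0<\eta\le1/16$.*

(a) *If an algorithm satisfies $d_{\Gamma_\eta}(y_n)\to0$ in probability on every problem in $\mathcal F$, then on some problem in $\mathcal F$*

$$\mathbb E\,V_1\ge\frac R{3000}\sqrt{\frac d\eta}.$$

(b) *Some deterministic algorithm converges to a point of $\Gamma_\eta$ on every problem in $\mathcal F$, with $V_1\le c\|\hat x\|\sqrt{d\log d/\eta}$ for an absolute constant $c$.*

*Proof.* (a) By scaling, let $R=1$. Put

$$m=d-3,\qquad N=\Big\lfloor\frac1{16\eta}\Big\rfloor,\qquad a=\frac1{16\sqrt{mN}},\qquad s_i=\frac14+\frac i{4N}.$$

Take $E=e^\perp$ and $X=\mathbb R\times\mathbb R^m$, with coordinates $(s,u)$ on $X$. For $0\le i<N$ and a face $F$ of $F_0=[-a,a]^m$, define

$$K(i,F)=\operatorname{conv}\Big((\{s_i\}\times F)\cup([s_{i+1},\tfrac12]\times F_0)\Big).\tag{3.15}$$

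These sets shrink when $F$ shrinks, and $K(i+1,F')\subset K(i,F)$ for any faces $F,F'$. With $T=[0,a]$, all the sets $T\times K(i,F)$ lie in $B_1$.

Suppose that $\Gamma=T^*\times K(i,F)$ with $T^*\subset T$. Then

$$\|\hat x\|^2\le s_i^2+2ma^2=s_i^2+\frac1{128N},$$

so $\|\hat x\|\le s_i+1/(64N)$. Every point of $\Gamma_\eta$ therefore has

$$s\le s_i+\frac\eta2+\frac1{32N}\le s_i+\frac{s_{i+1}-s_i}4.$$

Such a point gives weight at most $1/4$ to the second set in (3.15). Consequently, if $u_j=\epsilon a$ on $F$ for a sign $\epsilon$, then

$$\epsilon u_j\ge a/2\quad\text{on }\Gamma_\eta.\tag{3.16}$$

Start from the state $(d^2_{T\times K},T,K,1)$ with $K=K(0,F_0)$. Run through the pairs $(i,j)$, $0\le i<N$, $1\le j\le m$, in lexicographic order, resetting $F$ to $F_0$ whenever $j=1$. Before each stage we have a time $n'$ and a random vector $Y$ such that $\Pr(y_{n'}^h\ne Y)\le1/12$ for all $h$ in the current class. Initially $n'=0$ and $Y=0$.

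At stage $(i,j)$, choose a sign $\epsilon$ with $\Pr(\epsilon u_j(Y)\le0)\ge1/2$. Replace $F$ by $F\cap\{u_j=\epsilon a\}$, refine to $K(i,F)$, and apply Lemma 3.1 with $\delta=1/12$. By (3.16), there is $n>n'$ with

$$\Pr\big(\epsilon u_j(y_n^{h^*})<a/4\big)\le1/12.$$

For every $h\in[\sigma_n]$, it follows that $\|y_n^h-y_{n'}^h\|\ge a/4$ with probability at least $1/2-3/12=1/4$. Continue with the state $\sigma_n$, the time $n$, and the vector $y_n^{h^*}$.

Take any $h$ in the final class. Since $m\ge d/4$ and $N\ge1/(32\eta)$,

$$\mathbb E\,V_1\ge\frac{mNa}{16}=\frac{\sqrt{mN}}{256}\ge\frac1{3000}\sqrt{\frac d\eta}.$$

(b) As before, we may assume $\rho>0$. Let $\{z_i\}$ be dense in $H_1$, and let $S_n$ consist of the $x$ that satisfy, for all $i\le n$,

$$\langle z_i-P_Cz_i,x-P_Cz_i\rangle\le\frac1n,\qquad\langle Az_i-P_QAz_i,Ax-P_QAz_i\rangle\le\frac1n.$$

These sets decrease and contain $\Gamma$ in their interiors. Letting $z_i\to x$ shows that $\bigcap_nS_n=\Gamma$.

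Put $p_n=P_{S_n}0$, $\rho_{-1}=0$, $\rho_i=(1+\eta)^i\rho$ for $i\ge0$, and $r_i=(\rho_i^2-\rho_{i-1}^2)^{1/2}$. Say that $n$ belongs to *phase* $i$ if $\rho_{i-1}\le\|p_n\|<\rho_i$. The norms $\|p_n\|$ are nondecreasing and at most $\|\hat x\|$. So there is a last phase $i^*$, and $\rho_{i^*}\le(1+\eta)\|\hat x\|$.

At the first index $n$ of phase $i$, restart the rule of Lemma 2.3 from $p_n$. During the phase, give it the convex bodies $S_k\cap B_{\rho_i}$ and output its choices. By (2.1), these bodies lie within distance $r_i$ of $p_n$. The phase therefore has length at most $(\kappa_d+1)r_i$, even if we count a final return to $p_n$.

If the next phase is $i'$ and begins at $n'$, then (2.1) gives $\|p_{n'}-p_n\|\le r_i+\dots+r_{i'}$. Each $r_j$ occurs in at most two such sums. Hence

$$V_1\le\|\hat x\|+(\kappa_d+3)\sum_{i=0}^{i^*}r_i.$$

Here $r_0=\rho$ and $r_i\le\sqrt{3\eta}\,\rho_{i-1}$ for $i\ge1$, so the sum is at most $(1+2\sqrt{3/\eta})\|\hat x\|$. This proves the length bound. In particular the outputs converge, and their limit lies in $\Gamma\cap B_{\rho_{i^*}}\subset\Gamma_\eta$. □
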